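\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\proba}{\mathbb{P}}
\newcommand{\DG}{\mathrm{DG}}
\newcommand{\SDG}{\mathrm{SDG}}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Exact Rates of Convergence to Half-Optimality\\ for Degree-Greedy Algorithms on Sparse Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy heuristics that prefer nodes of low degree are a standard baseline for the maximum independent set problem. Umar, Barbier, Jonckheere and S\'aenz recently computed the large-graph limit of the static heuristic, which never updates degrees, and left the dynamic heuristic open. We prove a law of large numbers for the dynamic heuristic under the same hypotheses, that is, on every configuration model with convergent second moments. We then determine how fast both heuristics become half-optimal on $G(n,\lambda/n)$. The relative gain over the density $\ln\lambda/\lambda$ is asymptotic to $\frac{2\sqrt2}{3}\sqrt{\ln\lambda/\lambda}$ for the static rule and to $\kappa/\ln\lambda$ for the dynamic rule, with a constant $\kappa>0$. Updating the degrees thus turns polynomial convergence into logarithmic convergence. We also prove the conjecture that the dynamic heuristic is strictly suboptimal for every $\lambda>e$.
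\end{abstract}

\section{Introduction}

Many NP-hard optimization problems are attacked in practice by simple constructive heuristics, and random instances allow the quality of such heuristics to be computed exactly. A basic example is the \emph{maximum independent set} (MIS) problem, which asks for a largest set of pairwise non-adjacent nodes in a graph $G$. We write $\sigma(G)$ for the optimum and $\sigma_{\mathcal A}(G)$ for the size of the set returned by an algorithm $\mathcal A$. If $G$ has $n$ nodes, the density and the performance ratio of $\mathcal A$ are
\[
\rho_{\mathcal A}(G)=\frac{\sigma_{\mathcal A}(G)}{n},\qquad
\mathcal P_{\mathcal A}(G)=\frac{\sigma_{\mathcal A}(G)}{\sigma(G)} .
\]

On the Erd\H{o}s-R\'enyi graph $G(n,\lambda/n)$, the optimal density is $(2+o(1))\ln\lambda/\lambda$ for large $\lambda$ \cite{Frieze}. The degree-blind greedy algorithm reaches $\ln(1+\lambda)/\lambda$, which is about half as much; see \cite{BJL,KMMS} for this formula and its extensions. Above half of the optimum the space of solutions shatters \cite{CE}, and local algorithms cannot improve the factor $1/2$ as $\lambda\to\infty$ \cite{GS,RV}.

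At moderate $\lambda$, rules that favor low degrees do much better than this limit suggests. The best known is \emph{dynamic degree greedy} (DG), which always selects a node of minimum degree in the remaining graph. Its limit has been found in special cases. Frieze and Suen \cite{FS} treated random cubic graphs. Wormald \cite{W95,W03} developed differential equations for regular graphs and, through deprioritized versions of the algorithm, for bounded degrees; see also \cite{HW}. That method follows the process phase by phase, under non-degeneracy conditions that must be checked in each application. Jonckheere and S\'aenz \cite{JS}, building on Karp and Sipser \cite{KS}, treated configuration models on which DG essentially selects only nodes of degree at most one. They showed that it is then asymptotically optimal. For $G(n,\lambda/n)$ this covers $\lambda<e$.

Our starting point is the paper of Umar, Barbier, Jonckheere and S\'aenz \cite{UBJS}. Their main theorem gives the limiting density of \emph{static degree greedy} (SDG), which uses only the original degrees, on configuration models with convergent second moments. From numerical evaluations of this limit they fit a decay $\lambda^{-0.4231}$ for the relative gain of SDG over $\ln\lambda/\lambda$. They study DG by simulation and leave its limit for future work. They also record the conjecture that DG is strictly suboptimal when $\lambda>e$.

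This paper settles these three points. We extend the limit theorem from SDG to DG with no additional hypothesis (Theorem~\ref{thm:dg}). We find the exact decay of the gain for both algorithms (Theorem~\ref{thm:rates}). Finally, we prove the conjecture (Theorem~\ref{thm:opt}). The main idea is to avoid phases altogether. On a suitable time scale, the selection rule only removes a prescribed flow of half-edges from the lowest occupied degree classes, and such a removal is an $\ell^1$ contraction. This gives both the uniqueness of the limit and a stability estimate that is uniform in $\lambda$.

Section~\ref{sec:alg} defines the algorithms and states their large-graph limits. Section~\ref{sec:res} states and discusses the rates and the optimality threshold. The proofs are in the appendices.

\section{Degree-based algorithms for MIS and their large-graph limits}\label{sec:alg}

\subsection{Algorithms and graph model}

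Initially all nodes are \emph{unexplored}. In each step one unexplored node becomes \emph{active} and its unexplored neighbors become \emph{blocked}. When no unexplored node is left, the active nodes form a maximal independent set.

\paragraph{The two selection rules.} SDG activates an unexplored node whose degree in $G$ is smallest. DG activates an unexplored node whose degree in the subgraph induced by the unexplored nodes is smallest. Both break ties uniformly at random.

\paragraph{Random graphs.} Let $G\sim\mathrm{CM}_n(d_n)$ be the configuration model, obtained by pairing half-edges uniformly at random. Loops count towards degrees but are ignored in the definition of an independent set. Let $p=(p_k)_{k\ge0}$ be a distribution with mean $\mu\in(0,\infty)$. We use two hypotheses, of which the second is that of \cite{UBJS}.
\begin{itemize}
\item[(H1)] The empirical distribution of $d_n$ converges to $p$, and its mean converges to $\mu$.
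\item[(H2)] In addition, its second moment converges to $\sum_k k^2p_k<\infty$.
\end{itemize}
Under (H2), the probability that $G$ is simple is bounded away from zero \cite{Janson}. Hence statements that hold with high probability under (H2) also hold for the uniform simple graph with degrees $d_n$. By conditioning on the degrees, they hold for $G(n,\lambda/n)$ with $p=\mathrm{Poisson}(\lambda)$.

\subsection{Large-graph limits}

\paragraph{Asymptotic performance of DG.} We first define the deterministic system that appears in the theorem. For $k\ge1$, the function $y_k(t)$ represents the density of unexplored nodes of current degree $k$, and $r_k(t)/k$ the rate at which they are activated. Put
\[
m=\sum_{k\ge1}ky_k,\qquad m_2=\sum_{k\ge1}k^2y_k,\qquad a=\frac{m}{m_2},\qquad J=\min\{k\ge1:y_k>0\}.
\]
A \emph{solution} consists of locally Lipschitz functions $y_k\ge0$ and measurable functions $r_k\ge0$ such that, for all $k\ge1$ and $t\ge0$,
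\begin{equation}\label{eq:S1}
y_k(0)=p_k,\qquad m(t)=\mu e^{-2t},\qquad \sum_{j\ge k}y_j(t)\le\sum_{j\ge k}p_j,
\end{equation}
and, for almost every $t$,
\begin{gather}
y_k'=-ky_k+(1-a)(k+1)y_{k+1}-\frac{r_k}{k},\label{eq:S2}\\
\sum_{k\ge1}r_k=am,\qquad r_k=0\ \text{ for } k>J.\label{eq:S3}
\end{gather}
Condition \eqref{eq:S3} allows $r_k>0$ when $k<J$. This accounts for nodes that are activated almost as soon as they reach degree $k$.

\begin{theorem}\label{thm:dg}
Assume \textup{(H2)}. The system \eqref{eq:S1}--\eqref{eq:S3} has a unique solution, up to changes of the $r_k$ on null sets. As $n\to\infty$,
\[
\rho_{\DG}(G)\xrightarrow{\proba}1-\int_0^\infty a(t)m(t)\,dt .
\]
\end{theorem}

The proof is in Appendix~\ref{ap:dg}. As an example, take $p_3=1$ and write $w=e^{-t}$. The solution is $y_1=0$, $y_2=\frac32(w^2-w^3)$, $y_3=w^3$, with $a=1/(2+w)$, $r_1=(1-w^2)am$ and $r_2=w^2am$. The limit is $1-\int_0^1\frac{3w}{2+w}\,dw=6\ln\frac32-2$, the value found in \cite{FS}.

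\paragraph{Asymptotic performance of SDG.} We need the limit of SDG in a form suited to large degrees. Let $D:(0,1)\to\{0,1,\dots\}$ be the quantile function of $p$, and let $z$ solve
\begin{equation}\label{eq:z}
z(q)=1-\frac1\mu\int_0^q D(u)\,z(u)^{D(u)-1}\,du,\qquad 0\le q\le 1 .
\end{equation}

\begin{proposition}\label{prop:sdg}
Under \textup{(H1)}, $\rho_{\SDG}(G)\xrightarrow{\proba}\int_0^1z(q)^{D(q)}\,dq$.
\end{proposition}

Under (H2) this is a reformulation of Theorem~1 of \cite{UBJS}.\footnote{In the notation of \cite{UBJS}, $u_i=\mu z_i^2$ and $m_i(j)=p_jz_i^j$ for $j>i$, where $z_i=z(p_0+\dots+p_i)$. The recursion printed there has misprints. The exponent $1/(i-2)$ in $m_i(j)$ should be $j/(i-2)$, and $e^{-2m_1(2)/u_1}$ in $u_2$ and $I_2$ should be $e^{-4m_1(2)/u_1}$, as the differential equations in that paper show.} Appendix~\ref{ap:sdg} gives a short proof by the local method of \cite{KMMS}, which needs no second moment.

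\section{Discussion of the results for Erd\H{o}s-R\'enyi graphs}\label{sec:res}

Let $\rho_{\SDG}(\lambda)$ and $\rho_{\DG}(\lambda)$ be the limiting densities on $G(n,\lambda/n)$. As in \cite{UBJS}, we measure the gain over the half-optimality threshold by
\[
\mathcal R_{\mathcal A}(\lambda)=\frac{\rho_{\mathcal A}(\lambda)}{\ln\lambda/\lambda}-1 .
\]

\subsection{Rates of convergence to half-optimality}

\begin{theorem}\label{thm:rates}
There is a constant $\kappa\in(0,\infty)$ such that, as $\lambda\to\infty$,
\begin{align}
\lambda\rho_{\SDG}(\lambda)&=\ln\lambda+\Bigl(\frac{2\sqrt2}{3}+o(1)\Bigr)\frac{(\ln\lambda)^{3/2}}{\sqrt\lambda},\label{eq:rateS}\\
\lambda\rho_{\DG}(\lambda)&=\ln\lambda+\kappa+o(1).\label{eq:rateD}
\end{align}
Equivalently, $\mathcal R_{\SDG}(\lambda)\sim\frac{2\sqrt2}{3}\sqrt{\ln\lambda/\lambda}$ and $\mathcal R_{\DG}(\lambda)\sim\kappa/\ln\lambda$. Moreover, $\lambda\rho_{\DG}(\lambda)\ge\ln(1+\lambda)$ for every $\lambda>0$.
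\end{theorem}

The statements on DG are proved in Appendix~\ref{ap:large}, where $\kappa$ is given by the integral \eqref{eq:kappa}. Formula \eqref{eq:rateS} is proved in Appendix~\ref{ap:sdg}.

The true exponent for SDG is therefore $1/2$. The leading term has local exponent $\frac12-\frac1{2\ln\lambda}$, which is about $0.43$ to $0.45$ on the range $10^3\le\lambda\le5\times10^4$ used in \cite{UBJS}. This is consistent with the smaller value fitted there.

The simulations of \cite{UBJS} also show the normalized density $(1+\mathcal R_{\DG})/2$ leveling off near $0.64$. By \eqref{eq:rateD} it does tend to $1/2$, but only logarithmically. To bring the gain down to $\varepsilon$, the mean degree must be $\varepsilon^{-2+o(1)}$ for SDG and $\exp((\kappa+o(1))/\varepsilon)$ for DG. The proof locates the source of the difference. DG earns its gain at the end of the run, when the remaining graph has bounded mean degree, and this stage has a non-trivial limit as $\lambda\to\infty$.

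The performance ratios themselves follow from the estimate $\sigma(G)=\frac{2n}{\lambda}(\ln\lambda-\ln\ln\lambda+1-\ln2+o(1))$ of \cite{Frieze}, which holds with high probability when $n\to\infty$ and then $\lambda\to\infty$. In the same sense,
\[
\mathcal P_{\SDG}=\frac12+\frac{\ln\ln\lambda+\ln2-1+o(1)}{2\ln\lambda},\qquad
\mathcal P_{\DG}=\mathcal P_{\SDG}+\frac{\kappa+o(1)}{2\ln\lambda}.
\]

\subsection{The optimality threshold of DG}

The limit system also decides whether DG is asymptotically optimal.

\begin{theorem}\label{thm:opt}
Assume \textup{(H2)}.
\begin{itemize}
\item[(i)] If $r_k=0$ almost everywhere for all $k\ge2$, then $\sigma_{\DG}(G)=\sigma(G)-o_{\proba}(n)$.
\item[(ii)] If this condition fails and $p$ has unbounded support, then there is $c=c(p)>0$ such that $\sigma_{\DG}(G)\le\sigma(G)-cn$ with high probability.
\item[(iii)] For $G(n,\lambda/n)$, case \textup{(i)} occurs when $\lambda\le e$ and case \textup{(ii)} when $\lambda>e$.
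\end{itemize}
\end{theorem}

Part (i) rests on the observation of \cite{KS,JS} that selecting a leaf is never a mistake. It was also shown in \cite{JS} that DG must select nodes other than leaves when $\lambda>e$. The new point is that these selections lose a linear number of nodes. The proof is in Appendix~\ref{ap:opt}.

\section{Conclusion}

Dynamic degree greedy has a deterministic limit on every configuration model with convergent second moments. On Erd\H{o}s-R\'enyi graphs it is asymptotically optimal exactly up to mean degree $e$, and its gain over the half-optimality threshold decays like $1/\ln\lambda$, against $\lambda^{-1/2+o(1)}$ for the static rule. This proves, with exact rates, the slow convergence observed for these algorithms in \cite{UBJS}. We have not evaluated $\kappa$. The value $0.64$ reported there, read at $\lambda=10^3$, suggests that it is roughly $2$.

\appendix

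\section{Limit equations for the dynamic degree greedy algorithm}\label{ap:dg}

We prove Theorem~\ref{thm:dg}. Fix $T>0$ and set
\[
\varepsilon=\tfrac12\mu e^{-2T},\qquad K=\Bigl\lceil \varepsilon^{-1}\Bigl(1+\sum_kk^2p_k\Bigr)\Bigr\rceil .
\]
Constants in this appendix depend only on $p$ and $T$.

\subsection{Uniqueness}

Condition \eqref{eq:S3} is the service rule of a fluid priority queue, for which Lipschitz estimates are known in queueing theory \cite{ABKR}. We use the following elementary form.

\begin{lemma}\label{lem:sign}
Let $u,\tilde u$ be non-zero, non-negative sequences whose first positive entries have indices $J,\tilde J$. Let $b,\tilde b$ be non-negative sequences with $b_k=0$ for $k>J$ and $\tilde b_k=0$ for $k>\tilde J$. Then there are signs $s_k\in\{-1,1\}$ such that $s_k(u_k-\tilde u_k)=|u_k-\tilde u_k|$ for all $k$, and
\[
\sum_ks_k(\tilde b_k-b_k)\le\Bigl|\sum_k\tilde b_k-\sum_kb_k\Bigr| .
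\]
\end{lemma}

\begin{proof}
By symmetry assume $J\le\tilde J$. If $J=\tilde J$, both $u_k$ and $\tilde u_k$ vanish for $k<J$, so we may take $s_k=s_J$ there. The left side is then $s_J(\sum\tilde b_k-\sum b_k)$. If $J<\tilde J$, we may take $s_k=1$ for $k\le J$. Then $\sum s_kb_k=\sum b_k$ and $\sum s_k\tilde b_k\le\sum\tilde b_k$.
\end{proof}

A Lipschitz function $f$ has $f'=0$ almost everywhere on $\{f=0\}$. Thus, at almost every point, $|f|'=sf'$ for every sign $s$ with $sf=|f|$. We may therefore use the signs of Lemma~\ref{lem:sign} when differentiating an $\ell^1$ distance.

Consider a solution on $[0,T]$. The tail bound in \eqref{eq:S1} gives $m_2\le\sum k^2p_k$, and clearly $m_2\ge Jm$. Hence $1\le J\le1/a\le K$, and $r_k=0$ for $k>K$. We claim that
\begin{equation}\label{eq:tail}
y_k(t)=\sum_{i\ge k}p_i\binom ik e^{-kt}\beta(t)^{i-k}\quad(k>K),\qquad
\beta(t)=\int_0^t(1-a(u))e^{-u}\,du .
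\end{equation}
Indeed, $\zeta_k=e^{kt}y_k$ satisfies $\zeta_k'=(k+1)\zeta_{k+1}\beta'$ for $k>K$. Iterating $\ell$ times gives
\[
\zeta_k(t)=\sum_{i=k}^{k+\ell-1}p_i\binom ik\beta(t)^{i-k}
+\ell\binom{k+\ell}{k}\int_0^t(\beta(t)-\beta(u))^{\ell-1}\zeta_{k+\ell}(u)\beta'(u)\,du .
\]
We have $\beta(t)-\beta(u)\le e^{-u}(1-e^{-T})$, $\zeta_{k+\ell}(u)\le e^{(k+\ell)u}$ and $0\le\beta'(u)\le e^{-u}$. So the last term is at most $\ell\binom{k+\ell}k(1-e^{-T})^{\ell-1}Te^{kT}$, which tends to $0$ as $\ell\to\infty$. This proves \eqref{eq:tail}.

Let $\tilde y$ be a second solution. Since $a\ge1/K$, we have $e^{-t}+\beta(t)\le1-ct$ with $c=e^{-T}/K$, and likewise for $\tilde\beta$. The mean value theorem in \eqref{eq:tail} and the binomial theorem give
\[
\sum_{k>K}k^2|y_k-\tilde y_k|\le\Lambda(t)\,|\beta-\tilde\beta|,\qquad
\Lambda(t)=\sum_{i\ge1}i^3p_i(1-ct)^{i-1}.
\]
The function $\Lambda$ is integrable, because $\int_0^T\Lambda\le c^{-1}\sum i^2p_i$. Put
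\[
\delta=|\beta-\tilde\beta|+\sum_{k\le K}k|y_k-\tilde y_k| .
\]
Both solutions have the same $m$, so $|a-\tilde a|\le|m_2-\tilde m_2|/m\le C(1+\Lambda)\delta$. Now differentiate $\delta$ using \eqref{eq:S2}. By Lemma~\ref{lem:sign}, the terms in $r$ and $\tilde r$ contribute at most $|a-\tilde a|m$. The other terms contribute at most $C(\delta+|a-\tilde a|+|y_{K+1}-\tilde y_{K+1}|)$. Thus $\delta'\le C(1+\Lambda)\delta$ almost everywhere, and $\delta\equiv0$ by Gronwall's inequality. Hence $y=\tilde y$, and \eqref{eq:S2} determines $r$ almost everywhere.

\subsection{Existence and convergence}

We reveal the graph as the algorithm runs. In each step we pair the half-edges of the activated node, then the remaining half-edges of its neighbors, and delete the resulting edges. Given the past, the unexplored subgraph is a configuration model with its current degrees. Isolated nodes are activated at once and are not counted as steps.

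Let $Y_k$ be the number of unexplored nodes of degree $k\ge1$ and $B$ the number of blocked nodes. Put
\[
M=\sum_kkY_k,\qquad A=M\Big/\sum_kk^2Y_k,\qquad \hat J=\min\{k\ge1:Y_k>0\}.
\]
As in \cite{BJL,UBJS}, we choose a clock that simplifies the equations. Here steps occur in continuous time at rate $AM/\hat J$. We stop at the first time $\tau$ at which $M<\varepsilon n$. For large $n$ and $t<\tau$ we have $\hat J\le1/A\le K$.

\paragraph{One step.} By (H2), the maximum degree $\Delta$ is $o(\sqrt n)$. Let $Z$ be the number of edges deleted in a step. Then $Z\le Z_1+\dots+Z_{\hat J}\le K\Delta$, where $Z_i$ is the degree of the node reached by the $i$th half-edge of the activated node. Given the past,
\[
\E[Z_i\mathbf 1_{\{Z_i>h\}}]\le\frac1{\varepsilon n-1}\sum_{k>h}k^2Y_k(0),
\]
which tends to $0$ as $h\to\infty$, uniformly in large $n$. So $Z$ is uniformly integrable over all states before $\tau$. The jumps of $Y_k$, $M$ and $B$ are at most $2Z$ in absolute value.

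Compare the step with an ideal one, in which each pairing reaches a new node whose degree is $k$ with probability $kY_k/M$, independently. For fixed $h$, the first $h$ pairings of the two steps can be coupled to agree with probability $1-O(h^2\Delta/n)$. The ideal step obeys the same integrability bound, so the expected jumps differ by $o(1)$, uniformly in the state. In the ideal step each neighbor has on average $1/A-1$ further edges. Therefore the expected jump of $Y_k$ is
\[
-\mathbf 1_{\{\hat J=k\}}-\hat J\,\frac{kY_k}{M}+\hat J\Bigl(\frac1A-1\Bigr)\frac{(k+1)Y_{k+1}-kY_k}{M}+o(1),
\]
and those of $M$ and $B$ are $-2\hat J/A+o(1)$ and $\hat J+o(1)$.

The rate of steps is $O(n)$ and $\E Z^2\le K\Delta\,\E Z=O(\Delta)$. So the martingale parts of these processes have variance $O(n\Delta)=o(n^2)$. Let
\[
R_k(t)=\frac1n\int_0^{t\wedge\tau}AM\,\mathbf 1_{\{\hat J=k\}}\,du .
\]
By Doob's inequality, for each $k$ and uniformly in $t\le T\wedge\tau$,
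\begin{align*}
Y_k(t)&=Y_k(0)+\int_0^t\bigl(-kY_k+(1-A)(k+1)Y_{k+1}\bigr)du-\frac{nR_k(t)}k+o_{\proba}(n),\\
M(t)&=M(0)-2\int_0^tM\,du+o_{\proba}(n),\qquad B(t)=\int_0^tAM\,du+o_{\proba}(n).
\end{align*}

\paragraph{Passing to the limit.} The equation for $M$ gives $M(t)/n=\mu e^{-2t}+o_{\proba}(1)$ uniformly, so $\proba(\tau\le T)\to0$. Each coordinate of $(Y_k/n,R_k)_{k\ge1}$ is within $o_{\proba}(1)$ of a bounded process with a deterministic Lipschitz constant. Hence every subsequence has a further subsequence that converges in law. By Skorokhod's representation we may take the convergence to be almost sure, and uniform on $[0,T]$ in each coordinate. Write the limit as $(y_k,\int_0^\cdot r_k)$, with $r_k\ge0$.

Degrees only decrease, so $\sum_{j\ge k}Y_j(t)\le\sum_{j\ge k}Y_j(0)$. Together with (H2), this shows that $M/n\to m$ and $A\to a$ uniformly. We obtain \eqref{eq:S1} and \eqref{eq:S2}. Since $R_k=0$ for $k>K$, we also obtain $\sum r_k=am$. If $y_j(t)>0$, then for large $n$ we have $\hat J\le j$ throughout a fixed neighborhood of $t$. For $k>j$, the process $R_k$ is constant there, so $r_k=0$ almost everywhere on it. This proves \eqref{eq:S3}.

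So a solution exists on every $[0,T]$. By uniqueness these solutions are consistent, and $Y_k/n\to y_k$ and $R_k\to\int_0^\cdot r_k$ in probability along the full sequence. Also $B(T)/n\to\int_0^Tam$. At most $M(T)$ nodes are blocked after time $T$, and every node that is never blocked becomes active. Hence
\[
\Bigl|\rho_{\DG}(G)-1+\int_0^Tam\,dt\Bigr|\le\mu e^{-2T}+o_{\proba}(1).
\]
Letting $T\to\infty$ proves Theorem~\ref{thm:dg}. \qed

\section{Large-degree limit for the dynamic degree greedy algorithm}\label{ap:large}

Let $p=\mathrm{Poisson}(\lambda)$. We prove the statements on DG in Theorem~\ref{thm:rates}.

\subsection{Poisson coordinates}

We use $x=\lambda e^{-t}\in(0,\lambda]$ as the variable. A dot denotes $-d/dx$, the derivative in the direction in which the algorithm runs. Let $\pi_j=e^{-x}x^j/j!$. For a sequence $f=(f_j)_{j\ge0}$ write $\av f=\sum_j\pi_jf_j$ and $\nabla f_j=f_{j+1}-f_j$. For bounded $f$,
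\begin{equation}\label{eq:ibp}
-\sum_j\dot\pi_jf_j=\av{\nabla f}=\frac{\av{(j-x)f}}{x}.
\end{equation}
Define $N$, $g=(g_j)_{j\ge0}$, $F$ and $\xi$ by
\[
N(x)=\exp\Bigl(-\int_x^\lambda a\Bigr),\qquad y_{j+1}=N\pi_{j+1}g_j,\qquad F=\av g,\qquad \xi=\frac{\av{(j-x)g}}{F}.
\]
Then $g_j(\lambda)=1$. Since $\lambda\beta=\int_x^\lambda(1-a)$, formula \eqref{eq:tail} reads $y_k=N\pi_k$ for $k>K$. So on any compact subinterval of $(0,\lambda]$ we have $g_j\equiv1$ for all large $j$.

We have $m=NxF=x^2/\lambda$ and $m_2=Nx\av{(j+1)g}$. Hence
\begin{equation}\label{eq:F}
a=\frac1{1+x+\xi},\qquad F=\frac{x}{\lambda N},\qquad \frac{d\ln F}{dx}=\frac1x-a=\frac{a(1+\xi)}{x}.
\end{equation}
Put $b_j=r_{j+1}/(x^2N)$. Using $\dot y_k=y_k'/x$, $\dot N=-aN$ and $\dot\pi_k=(1-k/x)\pi_k$, equations \eqref{eq:S2} and \eqref{eq:S3} become
\begin{equation}\label{eq:g}
\dot g_j=(1-a)\nabla g_j-\frac{b_j}{\pi_j},\qquad \sum_jb_j=\frac{aF}{x},\qquad b_j=0\ \text{ if } g_i>0\text{ for some } i<j .
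\end{equation}
Theorem~\ref{thm:dg} takes the form
\begin{equation}\label{eq:rho}
\lambda\rho_{\DG}(\lambda)=\int_0^\lambda(1-ax)\,dx=\ln(1+\lambda)+\int_0^\lambda\frac{x\,\xi}{(1+x)(1+x+\xi)}\,dx .
\end{equation}
We show that the last integral converges to a positive constant as $\lambda\to\infty$.

\subsection{Bounds that are uniform in $\lambda$}

\begin{lemma}\label{lem:mono}
We have $0\le g_0\le g_1\le\dots\le1$. Consequently $\xi\ge0$ and $a\le1/(1+x)$.
\end{lemma}

\begin{proof}
Work on $[x_0,\lambda]$ with $x_0>0$, and let $h_j=(g_j-g_{j+1})_+$. Where $h_j>0$ we have $g_j>0$, so $b_{j+1}=0$ and $\dot h_j\le(1-a)(\nabla g_j-\nabla g_{j+1})\le h_{j+1}$. Elsewhere $\dot h_j=0$ almost everywhere. Since $h_j(\lambda)=0$, and $h_j\equiv0$ for large $j$, downward induction gives $h_j\equiv0$ for all $j$. As $g_j=1$ for large $j$, the first claim follows. By \eqref{eq:ibp}, $F\xi=x\av{\nabla g}\ge0$.
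\end{proof}

With \eqref{eq:rho}, this proves $\lambda\rho_{\DG}(\lambda)\ge\ln(1+\lambda)$.

Let $\omega(\delta)=\delta\ln(e/\delta)$, with $\omega(0)=0$. On $[0,1]$ this function is increasing and $\delta\le\omega(\delta)\le1$.

\begin{lemma}\label{lem:poi}
If $0\le f_j\le1$ for all $j$, then $\av{|j-x|f}\le2\sqrt{1+x}\;\omega(\av f)$.
\end{lemma}

\begin{proof}
For $|\theta|\le1$ we have $\av{e^{\theta(j-x)}}=e^{x(e^\theta-1-\theta)}\le e^{x\theta^2}$. Hence $\av{e^{|j-x|/\sqrt{1+x}}}\le2e$. Suppose $\delta=\av f>0$. Jensen's inequality for the probability weights $\pi_jf_j/\delta$ gives
\[
\frac{\av{|j-x|f}}{\delta\sqrt{1+x}}\le\ln\frac{2e}\delta\le2\ln\frac e\delta .\qedhere
\]
\end{proof}

From now on let $\lambda\ge100$, and put $\eta=1-F$. By Lemma~\ref{lem:poi},
\begin{equation}\label{eq:xi}
F\xi=\av{(x-j)(1-g)}\le2\sqrt{1+x}\;\omega(\eta).
\end{equation}
Then \eqref{eq:F} and $a\le1/(1+x)$ give
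\begin{equation}\label{eq:eta}
\dot\eta=\frac{a(F+F\xi)}{x}\le x^{-2}+2x^{-3/2}\omega(\eta),\qquad\eta(\lambda)=0 .
\end{equation}
Using $\omega\le1$ we get $\eta\le5/\sqrt x$ for $x\ge1$. In particular $F\ge1/2$ for $x\ge100$. Since $F/x=1/(\lambda N)$ is decreasing in $x$,
\begin{equation}\label{eq:Flow}
F(x)\ge\min\{1/2,\;x/200\}\qquad(0<x\le\lambda).
\end{equation}
Inserting $\eta\le5/\sqrt x$ into \eqref{eq:eta} and integrating again gives $\eta\le C(\ln x)/x$ for $x\ge100$. By \eqref{eq:xi},
\begin{equation}\label{eq:dom}
0\le\xi(x)\le C\,\frac{(\ln x)^2}{\sqrt x}\qquad(100\le x\le\lambda),
\end{equation}
where $C$ is an absolute constant.

\subsection{Convergence as $\lambda\to\infty$}

\begin{lemma}\label{lem:conv}
As $\lambda\to\infty$, the functions $g_j$, $F$ and $\xi$ converge uniformly on compact subsets of $(0,\infty)$.
\end{lemma}

\begin{proof}
Fix $x_0\in(0,1)$. In this proof constants depend only on $x_0$. Take $100\le\lambda\le\tilde\lambda$, and mark the solution for $\tilde\lambda$ with tildes. For $x\in[x_0,\lambda]$ put
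\[
f_j=|g_j-\tilde g_j|\in[0,1],\qquad\delta=\av f .
\]
Only finitely many $f_j$ are non-zero on this interval. We have $|F-\tilde F|\le\delta$ and $\delta(\lambda)=\tilde\eta(\lambda)\le5/\sqrt\lambda$. Also
\[
\xi-\tilde\xi=\frac{\av{(j-x)(g-\tilde g)}}{F}+\tilde\xi\,\frac{\tilde F-F}{F}.
\]
By \eqref{eq:xi} and \eqref{eq:Flow}, $1/F\le C$ and $\tilde\xi\le C\sqrt x$. Lemma~\ref{lem:poi} therefore gives
\begin{equation}\label{eq:diff}
|\xi-\tilde\xi|\le C\sqrt x\,\omega(\delta),\qquad
|a-\tilde a|\le\frac{|\xi-\tilde\xi|}{(1+x)^2}\le Cx^{-3/2}\omega(\delta).
\end{equation}
Take the signs $s_j$ given by Lemma~\ref{lem:sign} for $g,\tilde g,b,\tilde b$. By \eqref{eq:g} and $|\nabla\tilde g_j|\le1$, almost everywhere
\[
\dot f_j\le(1-a)\nabla f_j+|a-\tilde a|+\frac{s_j(\tilde b_j-b_j)}{\pi_j}.
\]
By \eqref{eq:ibp}, $\dot\delta=\av{\dot f}-\av{\nabla f}$. The two terms in $\av{\nabla f}$ nearly cancel, and we obtain
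\[
\dot\delta\le-a\av{\nabla f}+|a-\tilde a|+\frac{|aF-\tilde a\tilde F|}{x}.
\]
The first term is at most $\frac ax\av{|j-x|f}\le2x^{-3/2}\omega(\delta)$. The last is at most $(|a-\tilde a|+a\delta)/x$. With \eqref{eq:diff}, this yields
\[
\dot\delta\le Cx^{-3/2}\omega(\delta)\qquad\text{almost everywhere on }[x_0,\lambda].
\]
The positive function $\bar\delta=\max\{\delta,5/\sqrt\lambda\}$ satisfies the same inequality. So $\ln\ln(e/\bar\delta)$ drops by at most $C\int_{x_0}^\infty x^{-3/2}dx$ as $x$ runs from $\lambda$ down to $x_0$. Hence there is $\theta=\theta(x_0)>0$ with
\[
\sup_{x_0\le x\le\lambda}\delta(x)\le e\,(5/\sqrt\lambda)^{\theta}\qquad\text{for all }\tilde\lambda\ge\lambda .
\]
By this bound and \eqref{eq:diff}, the functions $g_j$, $F$ and $\xi$ are uniformly Cauchy on compact sets.
\end{proof}

Denote the limits by $g_j^\infty$, $F^\infty$ and $\xi^\infty$. They are continuous, and $F^\infty=\av{g^\infty}$. The last integrand in \eqref{eq:rho} lies between $0$ and $\min\{1,\xi/x\}$. By \eqref{eq:dom} and dominated convergence, \eqref{eq:rateD} holds with
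\begin{equation}\label{eq:kappa}
\kappa=\int_0^\infty\frac{x\,\xi^\infty(x)}{(1+x)(1+x+\xi^\infty(x))}\,dx<\infty .
\end{equation}

Suppose that $\kappa=0$. Then $\xi^\infty\equiv0$, so $\av{\nabla g^\infty}=0$. By Lemma~\ref{lem:mono}, $g_j^\infty=F^\infty$ for every $j$. By \eqref{eq:Flow}, it follows that $g_0>0$ on $[1,2]$ for large $\lambda$. Then $b_1=0$ on $[1,2]$, and \eqref{eq:g} gives $|g_1(2)-g_1(1)|\le\int_1^2\nabla g_1\,dx\to0$. Thus $F^\infty(2)=F^\infty(1)$. But \eqref{eq:F} gives, for every $\lambda\ge 2$,
\[
\ln\frac{F(2)}{F(1)}\ge\int_1^2\Bigl(\frac1x-\frac1{1+x}\Bigr)dx=\ln\frac43 .
\]
This contradiction shows that $\kappa>0$. \qed

\section{Large-degree limit for the static degree greedy algorithm}\label{ap:sdg}

\paragraph{Proof of Proposition~\ref{prop:sdg}.} Give each node $v$ the label $d_v+U_v$, with the $U_v$ independent and uniform on $(0,1)$. SDG is equivalent to scanning the nodes by increasing label. Whether $v$ is activated depends only on the paths from $v$ along which the labels decrease.

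Suppose $d_v=d\ge1$. At most $d^\ell$ paths of length $\ell$ from $v$ have non-increasing degrees. Each contains at least $\ell/d$ nodes of equal degree, so its labels decrease with probability at most $1/\lceil\ell/d\rceil!$. As $\ell\to\infty$ we have $d^\ell/\lceil\ell/d\rceil!\to0$. Hence, up to an arbitrarily small error probability, the state of a uniform node is determined by a labeled neighborhood of bounded radius. Under (H1), $G$ converges locally in probability to the unimodular Galton--Watson tree with root degree distribution $p$ \cite[Chapter 4]{vdH}. So $\rho_{\SDG}(G)$ converges in probability to the probability that the root of this tree is activated.

On the tree, replace each label by its quantile under the law of the root label. The root then has a uniform label $q$ and $D(q)$ children. Any other node has a label $q$ with density $D(q)/\mu$, and $D(q)-1$ children. Let $1-z(q)$ be the probability that a non-root node has label below $q$ and is activated when the scan is restricted to its own subtree. A node with label $q$ is activated in its subtree exactly when none of its children has this property. The subtrees of the children are independent. This gives \eqref{eq:z}, and shows that the root is activated with probability $\int_0^1z^D$. \qed

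\paragraph{Proof of \eqref{eq:rateS}.} Let $p=\mathrm{Poisson}(\lambda)$ with $\lambda$ large. Put
\[
L=\ln\lambda,\qquad s=-\ln z,\qquad X=\frac{\lambda-D}{\sqrt\lambda}.
\]
As in Lemma~\ref{lem:poi}, $\int_0^1e^{|X|}\le2e$. Equation \eqref{eq:z} reads $s'=(D/\lambda)e^{-(D-2)s}$, so
\begin{equation}\label{eq:s}
e^{\lambda s(q)}=1+\lambda\int_0^q\Phi,\qquad\Phi=\frac D\lambda\,e^{(\lambda-D+2)s}.
\end{equation}
As long as $s\le2L/\lambda$, the exponent in $\Phi$ is at most $2L(|X|+1)/\sqrt\lambda$ in absolute value. Therefore
\begin{equation}\label{eq:Phi}
|\Phi-1|\le CL\lambda^{-1/2}e^{|X|/2},
\end{equation}
and $e^{\lambda s(q)}=1+\lambda q+O(L\sqrt\lambda)<\lambda^2$. By continuity, $s$ never reaches $2L/\lambda$. It follows that $\lambda s(1)=L+O(L/\sqrt\lambda)$, and
\[
\int_0^1De^{-Ds}=\lambda\int_0^1e^{-2s}s'=\frac\lambda2\bigl(1-e^{-2s(1)}\bigr)=L+O(L/\sqrt\lambda).
\]
Since $\lambda=D+\sqrt\lambda X$, Proposition~\ref{prop:sdg} gives
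\begin{equation}\label{eq:split}
\lambda\rho_{\SDG}(\lambda)=L+O(L/\sqrt\lambda)+\sqrt\lambda\int_0^1Xe^{-Ds}\,dq .
\end{equation}

Let $Q=[\lambda^{-2},1-\lambda^{-2}]$. By Stirling's formula, the Poisson tails satisfy $\ln\proba(\pm X\ge v)\sim-v^2/2$ when $v\to\infty$ with $v=o(\sqrt\lambda)$. Hence $|X|=O(\sqrt L)$ on $Q$, and $X(e^{-u})\sim\sqrt{2u}$ when $u\to\infty$ with $u\le2L$. In particular $\Phi=1+o(1)$ and $(\lambda-D)s=o(1)$, uniformly on $Q$. By \eqref{eq:Phi} and the Cauchy--Schwarz inequality, $\int_0^{\lambda^{-2}}\Phi=o(1/\lambda)$. So \eqref{eq:s} gives
\[
e^{-Ds}=\frac{1+o(1)}{1+\lambda q}\qquad\text{uniformly on }Q .
\]

Now split the integral in \eqref{eq:split}. The complement of $Q$ contributes $O(1/\lambda)$, by Cauchy--Schwarz. The intervals $[\lambda^{-2},\lambda^{-1}]$ and $[1/3,1-\lambda^{-2}]$ contribute $O(\sqrt L/\lambda)$. On $[\lambda^{-1},1/3]$ we have $X\ge0$, and the substitution $q=e^{-u}$ shows that the contribution is
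\[
\frac{1+o(1)}{\lambda}\int_{\ln3}^L\frac{X(e^{-u})}{1+e^{u-L}}\,du
=\frac{1+o(1)}{\lambda}\int_0^L\sqrt{2u}\,du
=\Bigl(\frac{2\sqrt2}{3}+o(1)\Bigr)\frac{L^{3/2}}{\lambda}.
\]
This proves \eqref{eq:rateS} and completes the proof of Theorem~\ref{thm:rates}. \qed

\section{Optimality threshold for the dynamic degree greedy algorithm}\label{ap:opt}

We prove Theorem~\ref{thm:opt}, using the process of Appendix~\ref{ap:dg}.

\paragraph{Part (i).} The nodes removed in a step include at most $\hat J$ nodes of any independent set, and DG takes one of them. DG also takes every isolated node. Hence
\[
\sigma(G)-\sigma_{\DG}(G)\le M(T\wedge\tau)+\sum_{\text{steps up to }T\wedge\tau}(\hat J-1).
\]
The sum has expectation at most $n\,\E\sum_{k=2}^KR_k(T)=o(n)$. Also $M(T\wedge\tau)/n\to\mu e^{-2T}$ in probability. Letting $T\to\infty$ proves (i).

\paragraph{Part (ii).} We find linearly many places where one active node can be exchanged for two blocked nodes, a standard move in local search \cite{ARW}. Positive constants $c,C$ depend only on $p$ and may change from line to line.

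Choose $T$ with $\sum_{k\ge2}\int_0^{T-1}r_k>0$, and then $d\ge K+2$ with $p_d>0$. By \eqref{eq:tail}, $y_d\ge p_de^{-dT}$ on $[0,T]$. Modify $\tau$ so that the process also stops when $Y_d<\frac12p_de^{-dT}n$. We still have $\proba(\tau\le T)\to0$. The expected number of steps with $\hat J\ge2$ up to time $(T-1)\wedge\tau$ is $n\,\E\sum_{k\ge2}R_k(T-1)/k\ge cn$.

Consider such a step, with activated node $v$. Let $u,u'$ be the nodes reached by the first two half-edges of $v$. Call the step \emph{good} if the deleted edges form a tree, $u$ and $u'$ have degree $d$, and so do their $\ell=2(d-1)$ other neighbors. Degrees are taken just before the step. By the coupling with the ideal step, the conditional probability of being good is at least $c$. Call a good step \emph{successful} if these $\ell$ nodes, its \emph{marked} nodes, are all blocked later.

Fix a good step. Just after it, its marked nodes are unexplored and have degree $d-1>K$. Before $\tau$, such a node cannot be activated unless it first loses an edge. Call a later step a \emph{hit} if it deletes an edge at a marked node that is still unexplored. Call the hit \emph{clean} if it blocks one marked node and deletes no edge at the other unexplored marked nodes. Suppose that $t<\tau$, that all hits so far were clean, and that some marked node remains. Then:
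\begin{itemize}
\item Hits occur at rate at most $C$. Indeed, steps occur at rate $O(n)$, each step makes $O(1)$ pairings in expectation, and each pairing reaches a marked node with conditional probability $O(1/n)$.
\item Clean hits occur at rate at least $1/(2K^2)$. Indeed, steps occur at rate at least $M/K^2$. The first pairing reaches a given marked node with probability at least $1/M$. The at most $K\Delta$ further pairings then avoid the other marked nodes with probability $1-o(1)$.
\end{itemize}
So, with conditional probability at least $c$, within time $1/\ell$ either $\tau$ occurs or the next hit occurs and is clean. Apply this $\ell$ times. With conditional probability at least $c^\ell$, either the step is successful or $\tau\le T$. There are at most $n$ steps, so the number $S$ of successful steps satisfies
\[
\E S\ge cn-n\,\proba(\tau\le T)\ge cn/2
\]
for large $n$.

In a successful step, $u$ and $u'$ are not adjacent, and $v$ is their only active neighbor at the end of the run. Indeed, their neighbors removed before the step were blocked, and their remaining neighbors other than $v$ are the marked nodes. So $v$ can be exchanged for $u,u'$. Two such exchanges conflict only if a node inserted by the later one is a marked node of the earlier one. Thus each exchange conflicts with at most $\ell$ later ones. Choosing them greedily in chronological order, we can perform at least $S/(\ell+1)$ exchanges simultaneously. Hence $\E[\sigma(G)-\sigma_{\DG}(G)]\ge cn$.

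Switching two edges of the pairing changes $\sigma(G)$ by at most $2$. The Azuma--Hoeffding inequality therefore gives $\sigma(G)=\E\sigma(G)+o_{\proba}(n)$. By Theorem~\ref{thm:dg}, also $\sigma_{\DG}(G)=\E\sigma_{\DG}(G)+o_{\proba}(n)$. This proves (ii).

\paragraph{Part (iii).} We use the coordinates of Appendix~\ref{ap:large}. Suppose that $b_j=0$ almost everywhere on $[x_0,\lambda]$ for all $j\ge1$, where $x_0>0$. Downward induction in \eqref{eq:g} gives $g_j=1$ there for $j\ge1$. So $\av{jg}=x$, and $h=x/F=\lambda N$ satisfies $a=1/(1+h)$ and $dh/dx=ah$. Since $h(\lambda)=\lambda$,
\[
h+\ln h=x+\ln\lambda .
\]
Let $H=x/(1-e^{-x})$. Then $e^{-x}g_0=F-(1-e^{-x})=x/h-x/H$. So on $[x_0,\lambda]$ the function $g_0$ has the sign of $\psi(x)-\ln\lambda$, where
\[
\psi(x)=H+\ln H-x=w\coth w+\ln\frac{w}{\sinh w},\qquad w=\frac x2 .
\]
We have $\psi(0+)=1$ and $d\psi/dw=1/w-w/\sinh^2w>0$.

Let $\lambda\le e$. If $g_0$ had a zero in $(0,\lambda]$, we could take $x_0$ to be the largest one. The assumption above then holds by \eqref{eq:g}, and $\psi(x_0)>1\ge\ln\lambda$ gives $g_0(x_0)>0$, a contradiction. So $g_0>0$ throughout, and $r_k=0$ almost everywhere for $k\ge2$.

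Let $\lambda>e$. If $r_k=0$ almost everywhere for all $k\ge2$, the computation applies for every $x_0>0$ and gives $g_0<0$ near $x=0$. This is impossible, so part (ii) applies. \qed

\end{document}
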